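\documentclass[11pt, a4paper]{article}

\usepackage{amssymb,amsmath,amsthm,mathtools}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\h}{\mathcal{H}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Diff}{Diff}
\DeclareMathOperator{\re}{Re}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Exact representation property of ODENet with frozen inner weights and an open-loop Chow theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask which maps an ODENet produces exactly when its inner weights and biases are frozen, so that only $N$ outer gains depend on time. For every finite $r$ we give a $C^r$ activation function, arbitrarily close to softplus, for which almost every choice of the frozen parameters represents every smooth flow map on every compact set. The mechanism extends to all bracket generating families of smooth vector fields on closed connected manifolds of dimension at least two. After the fields are multiplied by fixed functions, which are $C^r$-close to $1$ and equal to $1$ outside a small ball, every smooth diffeomorphism isotopic to the identity is reached by continuous controls that depend on time alone. Two controls suffice. Both statements fail for $r=\infty$.
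\end{abstract}

\section{Introduction}

A residual network, or ResNet \cite{HZRS16}, updates a state in $\R^N$ by adding one increment per layer. With $L$ layers and step size $T/L$, it reads
\begin{equation}\label{eq:resnet}
 x^{(l+1)}=x^{(l)}+\frac TL\,f\Big(x^{(l)},\frac{lT}{L}\Big)\qquad(l=0,1,\ldots,L-1).
\end{equation}
As $L\to\infty$, this becomes the neural ordinary differential equation \cite{CRBD18}
\begin{equation}\label{eq:ode}
 x'(t)=f(x(t),t)\qquad(0\le t\le T),
\end{equation}
whose input-output map $x(0)\mapsto x(T)$ is called an ODENet. Kimura, Matsui and Mizuno \cite{KMM24} proved that every such map is a uniform limit, on compact sets, of ODENets with vector fields
\begin{equation}\label{eq:single}
 \alpha(t)\odot\boldsymbol\sigma(\beta(t)x+\gamma(t)).
\end{equation}
Here $\odot$ is the Hadamard product, and $\boldsymbol\sigma$ applies a non-polynomial Lipschitz function $\sigma$ to each component. Their proof trades width for fast oscillation in time. This leaves two questions: whether the approximation can be made an identity, and how many of the weights have to move. If $\beta$ and $\gamma$ are constant, then \eqref{eq:single} is a control system
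\begin{equation}\label{eq:control}
 x'(t)=\sum_{i=1}^m u_i(t)X_i(x(t))
\end{equation}
with finitely many fixed vector fields. The problem is then to steer a continuum of initial points exactly to their targets by one control $u(t)$.

Approximation by flows has been studied extensively; see \cite{LLS23,RBZ23} for neural vector fields. For finitely many fixed fields, Agrachev and Sarychev \cite{AS22} proved approximate controllability on diffeomorphisms, and recent criteria are in \cite{AK26,BP26,CT26}. Cheng, Li, Lin and Shen \cite{CLLS26} approximate smooth functions within a time horizon independent of the accuracy, using a ReLU control family and linear input and output maps. Exact steering of finitely many points is obtained in \cite{CLT20,AS22,Gug26,LLZ26}. The closest exact result is the theorem of Agrachev and Caponigro \cite{AC09} (cf.\ \cite{AT17}). For bracket generating fields on a closed manifold, it writes every diffeomorphism isotopic to the identity as a product of flows of fields $a(x)X_i(x)$. The multipliers $a$ are feedbacks chosen for each target, so the space of control values is infinite-dimensional.

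In this paper, we show that one multiplier per field can be chosen once and for all. It can be taken $C^r$-close to $1$, and equal to $1$ outside any given ball. Controls that depend only on time then reach every smooth diffeomorphism isotopic to the identity. The admissible directions of motion are not changed. By the same mechanism, an explicit activation function makes \eqref{eq:single} exactly universal for smooth flow maps, with almost any constant $\beta$ and any constant $\gamma$.

The multiplier and the activation function contain a Weierstrass series. A short oscillating control isolates one term of this series. Two slightly tilted copies of that term interfere, through a Lie bracket, to give any prescribed Fourier mode, and an iteration then removes the error completely. Several ingredients are classical: oscillating controls for brackets \cite{Liu97}, frequency filtering of Weierstrass series \cite{Joh10}, the composition method of Suzuki and Yoshida \cite{Suz90,Yos90}, the Nash--Moser iteration \cite{Mos61}, and the commutator argument used in simplicity proofs \cite{Eps70}.

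Section \ref{sec2} fixes the notation, and Section \ref{sec3} states the results. Section \ref{sec4} proves exact controllability on one small ball. Section \ref{sec5} derives the main theorems from it. An oscillatory integral estimate is proved in the appendix.

\section{ODENet and exact representation property}\label{sec2}

Throughout, $N\ge2$, $T>0$, $r\ge1$ is an integer, and smooth means $C^\infty$. We write $\nabla^j$ for derivatives of order $j$, $V^1$ for the first component of a vector field $V$, and $e^{tV}$ for its flow. We put
\[
 [V,W]=(\nabla W)V-(\nabla V)W,\qquad \Phi^*V=(\nabla\Phi)^{-1}\,V\circ\Phi,\qquad \xi_n=8^n\quad(n\ge1).
\]

\begin{definition}[ODENet]
Let $\F^k$ be the set of continuous $f:\R^N\times[0,T]\to\R^N$ that are Lipschitz in $x$, uniformly in $t$, and have continuous $x$-derivatives up to order $k$. The ODENet $S_f(T)$ is the map $x(0)\mapsto x(T)$ of \eqref{eq:ode}. For constant $\beta\in\R^{N\times N}$ and $\gamma\in\R^N$, the frozen vector fields are
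\[
 \h_{\beta,\gamma}\coloneqq\big\{(x,t)\mapsto\alpha(t)\odot\boldsymbol\sigma(\beta x+\gamma)\;\big|\;\alpha\in C^0([0,T];\R^N)\big\}.
\]
For a compact set $D\subset\R^N$, the restrictions to $D$ of the corresponding ODENets form the subsets $\s(\F^k)$ and $\s(\h_{\beta,\gamma})$ of $C^0(D;\R^N)$.
\end{definition}

\begin{definition}[End map]
Let $X_1,\ldots,X_m$ be Lipschitz $C^1$ vector fields on $\M$, which is $\R^N$ or a closed manifold. A control is a piecewise continuous function $u$ from a compact interval to $\R^m$. Its length is $\ell(u)=\int|u|\,dt$. Its end map $P_u:\M\to\M$ sends the initial value of \eqref{eq:control} to the final value. We denote the set of end maps by $\G$.
\end{definition}

Concatenation and time reversal make $\G$ a group of $C^1$ diffeomorphisms. By Gronwall's inequality, $P_u\to\id$ locally uniformly as $\ell(u)\to0$. Smooth fields are \emph{bracket generating} if they and their iterated brackets span every tangent space.

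For an open set $U\subset\M$, let $\Diff^k_0(U)$ be the group of $C^k$ diffeomorphisms joined to the identity by a $C^k$-continuous path of diffeomorphisms supported in one compact subset of $U$. We extend them by the identity outside $U$.

We use the following activation functions. Let $R>1$. Let $\sigma_0$ be smooth and positive, constant on $(-\infty,-R]$, and equal to $s$ for $s\ge R$. Let $\zeta\in C_0^\infty((-R,R))$ equal $1$ on $[-1,1]$. We set
\begin{equation}\label{eq:sigma}
 \sigma(s)\coloneqq\sigma_0(s)+\delta\,\zeta(s)\bigg(\sum_{n\ \mathrm{even}}\frac{\cos(\xi_ns)}{\xi_n^{\,r+1}}+s\sum_{n\ \mathrm{odd}}\frac{\cos(\xi_ns)}{\xi_n^{\,r+1}}\bigg),
\end{equation}
where $\delta>0$ is small enough that $\sigma>0$. Then $\sigma$ is Lipschitz and of class $C^r$. It can be chosen uniformly close to ReLU. It can also be chosen uniformly close to the softplus function $\log(1+e^s)$ together with its first $r$ derivatives.

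\section{Main theorems}\label{sec3}

\begin{theorem}[Exact representation by a frozen ODENet]\label{thm:odenet}
Let $\sigma$ be given by \eqref{eq:sigma}, let $\beta$ be invertible with no zero entry, and let $\gamma\in\R^N$. Then there exists $k\in\N$ such that, for every compact $D\subset\R^N$,
\[
 \s(\F^k)\subset\s(\h_{\beta,\gamma}).
\]
That is, for every $f\in\F^k$ there exists $h\in\h_{\beta,\gamma}$ with $S_h(T)=S_f(T)$ at every point of $D$.
\end{theorem}

\begin{theorem}[Open-loop Chow theorem]\label{thm:chow}
Let $X_1,\ldots,X_m$ be smooth bracket generating vector fields on a closed connected manifold $\M$ of dimension $N\ge2$. Let $U\subset\M$ be a nonempty open set, $r\ge1$, and $\epsilon\in(0,1)$. Then there exist $k\in\N$ and functions $a_1,\ldots,a_m\in C^r(\M)$ with
\[
 a_i=1\ \text{ outside }U,\qquad\|a_i-1\|_{C^r}<\epsilon,
\]
such that every $F\in\Diff^k_0(\M)$ is the end map of
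\begin{equation}\label{eq:chow}
 x'(t)=\sum_{i=1}^m u_i(t)\,a_i(x(t))\,X_i(x(t))\qquad(0\le t\le T)
\end{equation}
for some $u\in C^0([0,T];\R^m)$.
\end{theorem}

Smooth bracket generating pairs of vector fields are $C^r$-dense \cite{Lob72}. Also, any two smooth positive probability densities on $\M$ are related by an element of $\Diff_0^\infty(\M)$ \cite{Mos65}. Theorem \ref{thm:chow} therefore has the following consequence.

\begin{corollary}
On a closed connected manifold of dimension at least two, the pairs $(X_1,X_2)$ with $\Diff_0^\infty(\M)\subset\G$ are dense among all pairs of $C^r$ vector fields. For such a pair, two scalar controls transport any smooth positive probability density exactly to any other.
\end{corollary}

\begin{remark}
At each time, the fields in $\h_{\beta,\gamma}$ lie in one $N$-dimensional space, so their time averages cannot approximate a general $f$ as in \cite{KMM24}. Some condition on $\beta$ is needed. If $\beta$ is singular, all end maps commute with the translations along $\ker\beta$. If its diagonal vanishes, they all preserve volume.
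\end{remark}

\begin{remark}
We have not optimized $k$. The proofs use the lacunary series in \eqref{eq:sigma}, and they do not apply to piecewise linear activation functions.
\end{remark}

Neither theorem has a version with $r=\infty$. In particular, softplus itself does not have the property in Theorem \ref{thm:odenet}. The reason is a compactness obstruction of the kind found in \cite{BMS82}.

\begin{proposition}
Let $X_1,\ldots,X_m$ be smooth and let $p\in\M$. Then some $F\in\Diff_0^\infty(\M)$ agrees with no end map on any neighborhood of $p$.
\end{proposition}
\begin{proof}
We work in a chart at $p$. By the variational equations, there are constants $C_j$ such that $|\nabla^jP_u(p)|\le C_j$ whenever $\ell(u)\le j$ and $P_u(p)=p$. By Borel's lemma, there is a smooth $g$ with $g(p)=0$, $\nabla g(p)=0$, and $|\nabla^jg(p)|>C_j$ for all $j\ge2$. After a cutoff close to $p$, we have $|\nabla g|\le1/2$. Then $F=\id+g$ has the required property.
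\end{proof}

Theorem \ref{thm:odenet} also gives ResNets in which all layers share their inner weights, and one curve of gains serves every accuracy.

\begin{theorem}\label{thm:resnet}
In the setting of Theorem \ref{thm:odenet}, for every $f\in\F^k$ there exists $\alpha\in C^0([0,T];\R^N)$ such that the maps $x^{(0)}\mapsto x^{(L)}$ given by
\[
 x^{(l+1)}=x^{(l)}+\frac TL\,\alpha\Big(\frac{lT}L\Big)\odot\boldsymbol\sigma(\beta x^{(l)}+\gamma)
\]
converge to $S_f(T)$ uniformly on $D$ as $L\to\infty$.
\end{theorem}

\section{Preliminary results}\label{sec4}

We first record the classical results that we use.

\begin{theorem}\label{thm:classical}
\begin{enumerate}
\item[(i)] \textup{(Chow--Rashevskii; see \cite{AS04})} On a connected manifold, any two points are joined by finitely many arcs of forward or backward flows of a given smooth bracket generating family.
\item[(ii)] \textup{(Mather \cite{Mat74})} If $U\subset\R^N$ is an open ball and $k\ge N+2$, every element of $\Diff^k_0(U)$ is a finite product of commutators of elements of $\Diff_0^k(U)$.
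\item[(iii)] \textup{(Fragmentation; see \cite{Ban97})} If $\{U_i\}$ is an open cover of $\M$, the groups $\Diff_0^k(U_i)$ generate $\Diff_0^k(\M)$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:concat}
Let $u_0,u_1,\ldots$ be controls with $\sum_q\ell(u_q)^{1/2}<\infty$. Then there exists $u\in C^0([0,T];\R^m)$ with $\ell(u)=\sum_q\ell(u_q)$ such that $P_{u_q}\circ\cdots\circ P_{u_0}\to P_u$ locally uniformly. In particular, every element of $\G$ is the end map of a continuous control on $[0,T]$.
\end{lemma}
\begin{proof}
A change of time alters neither the end map nor the length. Let $v$ be a continuous control on $[0,1]$ of length $\ell>0$. In the time $s=\int_0^t(|v|+\ell)\in[0,2\ell]$, it is continuous and bounded by $1$. Substitute $s=2\ell\,\vartheta(t/\tau)$, where $\vartheta(t)=3t^2-2t^3$. This gives a continuous control on $[0,\tau]$ that vanishes at both ends and is bounded by $3\ell/\tau$. The same holds for any control, if we allot time to its continuous pieces in proportion to their lengths.

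Now place the $u_q$ on consecutive intervals that fill $[0,T)$ and have lengths proportional to $\ell(u_q)^{1/2}$. The resulting control tends to $0$ at $T$, and the lengths of its tails tend to $0$.
\end{proof}

For the rest of this section, $\Omega$ is an open ball of radius at most $1$ in a chart of $\M$. A \emph{family} is an indexed collection of maps or vector fields in which each member carries a number $\rho\ge2$, called its size. A member need only be defined and smooth on an open subset of $\Omega$, provided this subset contains any given compact $K\subset\Omega$ once $\rho$ is large. Operations are applied to members of equal size. A single smooth field is regarded as a family with one member of each size.

All estimates are required only for large $\rho$. The constants $C$ and the thresholds for $\rho$ may depend on $K$ and on the orders $j,l$, but not on the member. The exponents $M$ may \emph{not} depend on $K$, $j$ or $l$.

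\begin{definition}\label{def:cheap}
\begin{enumerate}
\item[(i)] A family $g$ is moderate if there is $M$ such that $|\nabla^jg|\le C\rho^{M(j+1)}$ on $K$, for all $K$ and $j\ge0$. It is negligible if $\|g\|_{C^l(K)}\le C\rho^{-l}$ for all $K$ and $l$.
\item[(ii)] A moderate family of maps $\Phi$ is cheap if $\Phi\to\id$ in $C^1_{\rm loc}(\Omega)$ as $\rho\to\infty$, and for all $K$ and $l$ there are controls $u$ such that $P_u$ is smooth near $K$ and
\[
 \ell(u)\le C/\rho,\qquad\|P_u-\Phi\|_{C^l(K)}\le C\rho^{-l}.
\]
\item[(iii)] A moderate family of vector fields $V$ is available if $\{e^{tV}:|t|\le\rho^{-M}\}$ is cheap for some $M$. A family of complex fields is available if its real and imaginary parts are.
\end{enumerate}
\end{definition}

The terms in (i) are adapted from Colombeau's theory of generalized functions.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(i)] Compositions and inverses of cheap families are cheap.
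\item[(ii)] Let $V$ be moderate with exponent $M$. For $|t|\le\rho^{-2M-1}$, the flow $e^{tV}$ is moderate as a function of $(t,x)$ and tends to $\id$ in $C^1_{\rm loc}$. If $V-W$ is negligible, so is $e^{tV}-e^{tW}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) Let $\Phi,\Psi$ be cheap with exponent $M$. Since they tend to $\id$ in $C^1_{\rm loc}$, the maps $\Phi\circ\Psi$ and $\Phi^{-1}$ are defined on $K$ for large $\rho$. By the chain rule, they are moderate with exponent $3M$. Let end maps $P,Q$ approximate $\Phi,\Psi$ to an order $l'>l$ on a closed ball that contains $K$ in its interior. The chain rule gives
\[
 \|P\circ Q-\Phi\circ\Psi\|_{C^l(K)}+\|P^{-1}-\Phi^{-1}\|_{C^l(K)}\le C\rho^{A-l'},
\]
where $A$ depends only on $l$ and $M$. Take $l'>A+l$.

(ii) In the variables $z=\rho^Mx$ and $s=\rho^{2M}t$, the field is $\rho^{-M}V(\rho^{-M}z)$. All its derivatives are bounded independently of $\rho$, and $|s|\le1/\rho$. The claims follow from the variational equations and Gronwall's inequality.
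\end{proof}

The next lemma uses the composition method of \cite{Suz90,Yos90}. Raising the order of accuracy changes the constant in the length, but not the exponent $M$.

\begin{lemma}\label{lem:extra}
Let $\{\Phi_t:|t|\le\rho^{-M}\}$ be cheap, and moderate as a function of $(t,x)$. Suppose that, for a fixed integer $p\ge1$, each member satisfies $\Phi_t=\id+t^pV+O(t^{p+1})$ as $t\to0$. Then $V$ is available.
\end{lemma}
\begin{proof}
We may assume that $M$ is also the exponent of moderateness. The field $V=\partial_t^p\Phi_t|_{t=0}/p!$ is moderate. Put
\[
 \tilde\Phi_s(z)=\rho^M\Phi_t(\rho^{-M}z),\qquad t=\rho^{-3M}s .
\]
We have $\tilde\Phi_0=\id$, and $|\partial_s^i\nabla^j\tilde\Phi_s|\le C\rho^{2M(1-i)}\le C$ for $i\ge1$. Hence all derivatives of $\tilde\Phi_s(z)-z$ in $(s,z)$ are bounded independently of $\rho$, for $z\in\rho^MK$ and small $|s|$. This property is preserved by composition, inversion, and substitutions $s\mapsto as$. It is shared by $E_s=e^{s^p\tilde V}$, where $\tilde V=\partial_s^p\tilde\Phi_s|_{s=0}/p!$. Note that $E_s$ is $e^{t^pV}$ written in the new variables.

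We claim that for each $n>p$ there is a finite composition $\Psi_s$ of maps $\tilde\Phi_{cs}^{\pm1}$, whose form depends only on $n$ and $p$, such that $\Psi_s=E_s+O(s^n)$. For $n=p+1$, take $\tilde\Phi_s$. Suppose that $\Psi_s=E_s+s^nW+O(s^{n+1})$. Put $a=(2-2^{p/n})^{-1/p}$ and $b=2^{1/n}a$, so that $2a^p-b^p=1$ and $2a^n=b^n$. Since $E_s=\id+O(s)$,
\begin{align*}
 \Psi_{as}\circ\Psi_{bs}^{-1}\circ\Psi_{as}
 &=E_{as}\circ E_{bs}^{-1}\circ E_{as}+(2a^n-b^n)s^nW+O(s^{n+1})\\
 &=E_s+O(s^{n+1}).
\end{align*}
This proves the claim.

By Taylor's formula and the uniform bounds, $\|\Psi_s-E_s\|_{C^l(\rho^MK)}\le C|s|^n$. Let $0\le s\le1/\rho$ and return to the original variables. Then $e^{t^pV}$ is moderate and tends to $\id$ in $C^1_{\rm loc}$. In $C^l(K)$, it lies within $C\rho^{Ml-n}$ of a family that is cheap by Lemma \ref{lem:basic}. Since $n$ is arbitrary, $\{e^{\tau V}:0\le\tau\le\rho^{-(3M+1)p}\}$ is cheap. Inversion gives the negative values of $\tau$.
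\end{proof}

\begin{lemma}\label{lem:lie}
A control field that is smooth on $\Omega$ is available. If $V$ and $W$ are available, then so are $V+W$, $[V,W]$, and $cV$ for scalars $c$ bounded by a fixed power of $\rho$. The same holds for $L^*V$, where $L$ is a cheap family of linear maps, and for every negligible perturbation of $V$.
\end{lemma}
\begin{proof}
It suffices to treat real fields. The assertions about control fields and $cV$ follow from the definition. For the sum, apply Lemma \ref{lem:extra} with $p=1$ to $e^{tV}\circ e^{tW}$. For the bracket, apply it with $p=2$ to $e^{-tW}\circ e^{-tV}\circ e^{tW}\circ e^{tV}$. The rest follows from Lemma \ref{lem:basic} and the identity $e^{tL^*V}=L^{-1}\circ e^{tV}\circ L$.
\end{proof}

We now assume that the control fields satisfy the following conditions on $\Omega$.
\begin{itemize}
\item[(W1)] One control field $X$ is smooth and, after multiplication by a nonzero constant, satisfies $1\le X^1\le2$.
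\item[(W2)] Another control field has the form
\[
 Y(x)=\mathcal Y(x,x_1),\qquad\mathcal Y(x,s)=Y_0(x)+\sum_{n\ge1}\xi_n^{-r-1}\cos(\xi_ns)Z_n(x).
\]
Here $Y_0$ and $Z_n$ are smooth, the sequence $(Z_n)$ is periodic in $n$, and one of its terms is a constant vector $b$ with $b^1\ne0$.
\item[(W3)] The Lie algebra generated by the fields $Z_n^1Z_n$ and by the control fields that are smooth on $\Omega$ contains all affine vector fields.
\end{itemize}

The constant in (W1) is absorbed into the control. Choose a Schwartz function $\kappa:\R\to\mathbb C$ such that $\varkappa(\omega)=\int\kappa(\tau)e^{i\omega\tau}d\tau$ equals $1$ on $[3/4,3]$ and vanishes outside $[1/2,4]$. Let $\chi\in C_0^\infty((-1,1))$ satisfy $\chi(0)=1$. For $\xi=\xi_n\ge\rho^2$, put
\[
 \mu(\tau)=\xi\,\kappa(\xi\tau)\,\chi(\rho\tau).
\]
Then $|\mu^{(j)}|\le C\xi^{j+1}$ and $\|\mu\|_{L^1}\le C$. This kernel selects a single frequency.

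\begin{lemma}\label{lem:filter}
Let $\theta(\tau,x)$ and $A(\tau,x)$ be smooth near $\{0\}\times K$, with $\theta$ real and $1\le\partial_\tau\theta\le2$. For $\eta\in\{0,\pm\xi_1,\pm\xi_2,\ldots\}$, put $I_\eta(x)=\int\mu(\tau)e^{i\eta\theta(\tau,x)}A(\tau,x)\,d\tau$. Then for every $l$,
\[
 \big\|I_\xi-e^{i\xi\theta(0,\cdot)}A(0,\cdot)\big\|_{C^l(K)}+\sup_{\eta\ne\xi}\|I_\eta\|_{C^l(K)}\le C\xi^{-l}.
\]
\end{lemma}

The proof is in Appendix \ref{app}. Apply the lemma to each term of $Y$, with $\theta=(e^{\tau X}x)_1$ and with $A$ equal to $(e^{\tau X})^*Y_0$ or one of the finitely many fields $(e^{\tau X})^*Z_j$. For every $l$, we obtain
\begin{equation}\label{eq:filter}
 \int\mu(\tau)\,(e^{\tau X})^*Y\,d\tau=\tfrac12\,\xi^{-r-1}e^{i\xi x_1}Z_n+O(\xi^{-l})\quad\text{in }C^l(K).
\end{equation}

\begin{lemma}\label{lem:sweep}
For every fixed $M_0\ge2$, the family $\{e^{i\xi_nx_1}Z_n:\rho^2\le\xi_n\le\rho^{M_0}\}$ is available.
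\end{lemma}
\begin{proof}
Let $\xi=\xi_n$, let $\nu$ be the real or the imaginary part of $\mu$, and let $|t|\le\xi^{-2}$. Consider
\[
 z'(\tau)=X(z)+t\,\nu(\tau)Y(z),\qquad z(\tau)=e^{\tau X}x\quad\text{for }\tau\le-1/\rho .
\]
Put $\Phi_t(x)=e^{-\tau X}z(\tau)$, which does not depend on $\tau\ge1/\rho$. Then $\Phi_t$ is the end map of a control of length at most $C/\rho$: we follow $-X$ for time $1/\rho$, then this equation for time $2/\rho$, and then $-X$ for time $1/\rho$. Moreover,
\begin{equation}\label{eq:variation}
 \Phi_0=\id,\qquad\partial_t\Phi_t|_{t=0}=\int\nu(\tau)\,(e^{\tau X})^*Y\,d\tau .
\end{equation}

The main point is that $\Phi_t(x)$ is smooth and moderate in $(t,x)$, although $Y$ is not smooth. Since $|t\nu|\le C/\xi$, we have $1/2\le z_1'\le3$ for large $\rho$. We may therefore take $s=z_1$ as the independent variable:
\begin{equation}\label{eq:hodo}
 \frac{d}{ds}(z,\tau)=\frac{(G,1)}{G^1},\qquad G=X(z)+t\,\nu(\tau)\,\mathcal Y(z,s).
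\end{equation}
The right-hand side is smooth in $(z,\tau,t)$, and all these derivatives are continuous in $s$. As functions of the rescaled variables $(\xi z,\xi\tau,\xi^2t)$, the quantities $z$ and $t\nu(\tau)$ have derivatives of size $O(1/\xi)$ in every positive order. Hence the right-hand side of the rescaled system has bounded derivatives of every positive order. The same is then true of its solution operator between two fixed values of $s$.

Fix $x^0\in K$, put $s_\pm=x_1^0\pm10/\rho$, and let $|x-x^0|\le1/\rho$. The trajectory crosses $\{z_1=s_-\}$ at a time $\tau_-(x)<-1/\rho$, and it crosses $\{z_1=s_+\}$ at a time larger than $1/\rho$. By the implicit function theorem for the flow of $X$, the function $\tau_-$ has bounded derivatives. Near $x^0$, the map $\Phi_t$ is thus the composition of
\[
 x\mapsto\big(e^{\tau_-(x)X}x,\ \tau_-(x)\big),
\]
the solution operator of \eqref{eq:hodo} from $s_-$ to $s_+$, and $(z,\tau)\mapsto e^{-\tau X}z$. Since $\xi\le\rho^{M_0}$, it is moderate in $(t,x)$.

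Because $\Phi_0=\id$, it follows that $\Phi_t\to\id$ in $C^1_{\rm loc}$ for $|t|\le\rho^{-M}$, if $M$ is large. On this range $\Phi_t$ is cheap. By Lemma \ref{lem:extra}, the field in \eqref{eq:variation} is available. We conclude by \eqref{eq:filter} and Lemma \ref{lem:lie}.
\end{proof}

\begin{lemma}\label{lem:modes}
The family $\{e^{i\omega\cdot x}v:\omega\in\R^N,\ |\omega|\le\rho,\ v\in\mathbb C^N,\ |v|\le1\}$ is available.
\end{lemma}
\begin{proof}
We use Lemmas \ref{lem:lie} and \ref{lem:sweep} throughout. For large $\rho$, each value of the periodic sequence $(Z_n)$ occurs with $\xi_n\in[\rho^2,\rho^3]$. Since
\[
 \big[e^{i\xi x_1}Z,\ e^{-i\xi x_1}Z\big]=-2i\xi\,Z^1Z,
\]
each $Z_n^1Z_n$ is available. By (W3), so is each affine field. Taking linear combinations and matrix logarithms, we find $M$ such that the linear maps $L$ with $\|L-I\|\le\rho^{-M}$ form a cheap family.

Choose $\xi=\xi_n\in[\rho^{M+2},\rho^{M+3}]$ with $Z_n=b$. For $|\omega|\le2\rho$, put $L=I+b\,\omega^\top/(b^1\xi)$. Then
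\[
 L^*\big(e^{i\xi x_1}b\big)=\Big(1+\frac{\omega\cdot b}{b^1\xi}\Big)^{-1}e^{i(\xi x_1+\omega\cdot x)}b,
\]
and
\[
 \big[e^{i(\xi x_1+\omega\cdot x)}b,\ e^{-i\xi x_1}b\big]=-i\,(2\xi b^1+\omega\cdot b)\,e^{i\omega\cdot x}b .
\]
Hence $\{e^{i\omega\cdot x}b:|\omega|\le2\rho\}$ is available.

Finally, define $L$ by $L^{-1}=I+\rho^{-M-1}e_je_1^\top/b^1$. For $|\omega|\le\rho$, the pullback under $L$ of the field with wave vector $(L^\top)^{-1}\omega$ is $e^{i\omega\cdot x}(b+\rho^{-M-1}e_j)$. Subtracting $e^{i\omega\cdot x}b$ and multiplying by $\rho^{M+1}$ gives $e^{i\omega\cdot x}e_j$.
\end{proof}

\begin{theorem}[Exact controllability on a ball]\label{thm:local}
Assume \textup{(W1)--(W3)}. There exists $k\ge N+2$ such that the following holds for every open ball $O$ with $\overline O\subset\Omega$. Each $\phi\in\Diff^k_0(O)$ agrees on $O$ with an end map $P_u$. The controls can be chosen so that $\ell(u)\to0$ as $\|\phi-\id\|_{C^k}\to0$.
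\end{theorem}
\begin{proof}
Let $M\ge4$ be an integer for which the family in Lemma \ref{lem:modes} satisfies Definition \ref{def:cheap}(iii), and put $k=3N+12NM$. By subdividing an isotopy, we write any element of $\Diff_0^k(O)$ as a finite product of elements $C^k$-close to the identity. Each factor preserves $O$, so it suffices to treat one of them.

Take concentric closed balls $B_\infty=\overline O\subset B_0\subset K\subset\Omega$ with strictly increasing radii. Let $B_q$ be the concentric ball of radius $R_\infty+2^{-q}(R_0-R_\infty)$, where $R_\infty,R_0$ are the first two radii. For a large $\lambda_0$, put
\[
 \lambda_{q+1}=\lambda_q^{3/2},\qquad\rho_q=\lambda_{q+1}^{2N},\qquad\epsilon_q=\rho_q^{-M},
\]
so that $\epsilon_{q+1}=\epsilon_q^{3/2}$. Assume that $\|\phi-\id\|_{C^k}\le\epsilon_0$. The constants below do not depend on $q$ or $\lambda_0$.

Let $|\omega|\le\lambda_{q+1}$ and $c\in\mathbb C^N$ with $|c|\le\epsilon_q$. By Lemma \ref{lem:modes}, the time-one flow of $-\re(c\,e^{i\omega\cdot x})$ is within $\epsilon_q^2$ in $C^k(K)$ of an end map $\id+g$ whose control has length at most $C/\rho_q$. On $K$, we therefore have
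\begin{equation}\label{eq:block}
 |\nabla^jg|\le C\epsilon_q\lambda_{q+1}^j\quad(0\le j\le k),\qquad
 |g(x)+\re(c\,e^{i\omega\cdot x})|\le C\epsilon_q^2\lambda_{q+1}.
\end{equation}
We call such a map a block of stage $q$. We shall construct $\Phi_q$, a composition of at most $C\lambda_{q+1}^N$ blocks of stage $q$, so that
\begin{equation}\label{eq:induction}
 w_q\coloneqq\Phi_{q-1}\circ\cdots\circ\Phi_0\circ\phi-\id\quad\text{satisfies}\quad|w_q|\le\epsilon_q\ \text{ on }B_q .
\end{equation}
This holds for $q=0$. Suppose that it holds for $q$. The total displacement of all stages is at most $C\sum_p\lambda_{p+1}^N\epsilon_p$, so all intermediate images of $B_0$ lie in $K$.

We first bound the derivatives of $w_q$. For a partial composition $\Psi$, put $A_j=\lambda_q^{1-j}\sup_{B_0}|\nabla^j\Psi|$. By \eqref{eq:block} and the chain rule, appending a block of stage $p<q$ increases $A_j$ by at most
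\[
 C\epsilon_p\lambda_{p+1}\big(A_j+Q_j(A_1,\ldots,A_{j-1})\big),
\]
where $Q_j$ is a fixed polynomial. The sum of $\epsilon_p\lambda_{p+1}$ over all blocks is at most $C\sum_p\lambda_{p+1}^{N+1}\epsilon_p\le1$. Induction on $j$ and the discrete Gronwall inequality give $A_j\le C$ for $1\le j\le k$.

Let $0\le\chi_q\le1$ be a cutoff supported in $B_q$ and equal to $1$ on $B_{q+1}$, with $|\nabla^j\chi_q|\le C2^{qj}\le C\lambda_q^j$. Then $\|\chi_qw_q\|_{C^k}\le C\lambda_q^k$. On a cube of side $2\pi$ containing $\Omega$, expand
\[
 \chi_qw_q=\sum_{\omega\in\mathbb Z^N}\re(c_\omega e^{i\omega\cdot x}).
\]
Write $\lambda=\lambda_{q+1}$. We have $|c_\omega|\le\epsilon_q$, and the choice of $k$ gives
\begin{equation}\label{eq:tail}
 \sum_{|\omega|>\lambda}|c_\omega|\le C\lambda_q^k\lambda^{N-k}=C\lambda^{N-k/3}=C\epsilon_q^2 .
\end{equation}
Let $\Phi_q$ be the composition, in any order, of the blocks for $(\omega,c_\omega)$ with $|\omega|\le\lambda$.

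For $x\in B_{q+1}$, each of these blocks is applied at a point within $C\lambda^N\epsilon_q$ of $x$. By \eqref{eq:block}, it moves that point by $-\re(c_\omega e^{i\omega\cdot x})+O(\lambda^{N+1}\epsilon_q^2)$. Summing and using \eqref{eq:tail}, we obtain
\[
 |w_{q+1}(x)|\le C\lambda^{2N+1}\epsilon_q^2=C\lambda^{2N+1-NM}\epsilon_{q+1}\le\epsilon_{q+1},
\]
provided $\lambda_0$ is large. This proves \eqref{eq:induction} for all $q$.

The control of $\Phi_q$ has length at most $C\lambda_{q+1}^N/\rho_q=C\lambda_{q+1}^{-N}$. By Lemma \ref{lem:concat}, there is a control $u$ with $\ell(u)\le C\lambda_0^{-N}$ and $P_u\circ\phi=\id$ on $\overline O$. Reversing $u$ gives the required end map. Since $\lambda_0$ can be arbitrarily large, the assertion on the length follows.
\end{proof}

\section{Proofs of the main theorems}\label{sec5}

For each of Theorems \ref{thm:odenet} and \ref{thm:chow}, we verify (W1)--(W3) on one small ball, and then pass from that ball to the whole domain.

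\subsection{Proof of Theorem \ref{thm:odenet}}

In the coordinates $y=\beta x+\gamma$, the frozen ODENet is the system \eqref{eq:control} with $u=\alpha$ and
\[
 X_j(y)=\sigma(y_j)\,b_j,\qquad b_j=\beta e_j\qquad(j=1,\ldots,N).
\]
The matrices $E_{jl}=b_je_l^\top$ form a basis of $\R^{N\times N}$, and $E_{jl}E_{pq}=\beta_{lp}E_{jq}$. For $j,l\ge2$, their matrix commutators satisfy
\begin{align*}
 [E_{11},E_{jj}]&=\beta_{1j}E_{1j}-\beta_{j1}E_{j1},\\
 [E_{11},[E_{11},E_{jj}]]&=\beta_{11}(\beta_{1j}E_{1j}+\beta_{j1}E_{j1})-2\beta_{1j}\beta_{j1}E_{11},\\
 [E_{j1},E_{1l}]&=\beta_{11}E_{jl}-\beta_{lj}E_{11}.
\end{align*}
Hence $E_{11},\ldots,E_{NN}$ generate the Lie algebra of all matrices.

\medskip\noindent\textit{Step 1: the local conditions.}
Let $\Omega$ be a small ball on which $|y_1|<1$ and $y_j>R$ for $j\ge2$. There $X_j=y_jb_j$ for $j\ge2$, so (W1) holds with $X=X_2$. Condition (W2) holds with $Y=X_1$, where $Z_n=\delta b_1$ for even $n$ and $Z_n=\delta y_1b_1$ for odd $n$. The fields $Z_n^1Z_n$ are nonzero multiples of $b_1$ and $y_1^2b_1$. We have
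\[
 [b_1,y_1^2b_1]=2\beta_{11}y_1b_1,\qquad[b_1,y_jb_j]=\beta_{j1}b_j .
\]
So the Lie algebra in (W3) contains all constant fields and all fields $E_{jj}y$. It therefore contains all affine fields. Fix $k$ and a ball $O$ as in Theorem \ref{thm:local}.

\medskip\noindent\textit{Step 2: translations.}
Let $\mathcal A$ be the set of homeomorphisms of $\R^N$ that agree on each compact set with some element of $\G$. It is a group containing $\G$. We show that it contains every translation $\tau_v:y\mapsto y+v$.

Fix $j$ and a compact set $K$. The map $w=e^{tX_j}$ commutes with $\tau_v$ whenever $v_j=0$. Choose $t$ with $t\beta_{jj}<0$ and $|t|$ large. Since $\inf\sigma>0$ and $b_j$ has no zero entry, $w(K)$ lies in a region where $y_j<-R$ and, for each other $l$, either $y_l<-R$ throughout or $y_l>R$ throughout.

If $y_l<-R$, the flow of $X_l$ is a translation along $b_l$ there. If $y_l>R$, then $X_l=E_{ll}y$. For small $a\ne0$ and $s$, the map $e^{-aX_l}\circ e^{sX_j}\circ e^{aX_l}$ is then, near $w(K)$, a translation along
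\[
 e^{-aE_{ll}}b_j=b_j+\frac{\beta_{lj}}{\beta_{ll}}\big(e^{-a\beta_{ll}}-1\big)b_l .
\]
These $N$ directions are independent, so every small translation agrees on $w(K)$ with an end map. Conjugating by $w$, we see that $\tau_v$ agrees on $K$ with an end map for all small $v$ with $v_j=0$. For an arbitrary $v$ with $v_j=0$, apply this to $K+[0,1]v$ and $v/n$ with $n$ large. Taking $j=1,2$, we obtain all translations.

\medskip\noindent\textit{Step 3: conclusion.}
Given $t$, translate a compact set far into $\{y_l>R\}$, where $e^{tX_l}=e^{tE_{ll}}$. Step 2 then shows that $e^{tE_{ll}}\in\mathcal A$. By Theorem \ref{thm:classical}(i), applied to the matrix group, these maps generate all matrices of positive determinant. Thus $\mathcal A$ contains all orientation-preserving affine maps.

Let $f\in\F^k$, and cut it off outside a ball containing all trajectories from $D$. In the $y$ coordinates, $S_f(T)$ then agrees on $D$ with some $\phi\in\Diff_0^k(B)$, where $B\supset D$ is a large ball. Choose an affine map $L\in\mathcal A$ with $L(B)\subset O$. By Theorem \ref{thm:local}, $L\circ\phi\circ L^{-1}$ agrees on $O$ with some $g\in\G$. Hence $\phi$ agrees on $D$ with $L^{-1}\circ g\circ L\in\mathcal A$, and so with an end map. Lemma \ref{lem:concat} provides a continuous $\alpha$ on $[0,T]$. \qed

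\subsection{Proof of Theorem \ref{thm:chow}}

\noindent\textit{Step 1: choice of the multipliers.}
The fields are bracket generating and $N\ge2$, so two of them, say $X_1$ and $X_2$, are independent at some point of $U$. Choose a chart in $U$, centered at this point, in which $X_1=e_1$. Adding a linear function of $x_2,\ldots,x_N$ to $x_1$, we may assume that $X_2^1(0)\ne0$. For $i\ge2$, put
\[
 a_i=\exp(c\,\zeta_0(x)\,x_1),\qquad Y_i=a_iX_i,
\]
where $\zeta_0$ is a cutoff in the chart that equals $1$ near $0$, and $c\ne0$ is small.

Choose $N$ iterated brackets of $X_1,\ldots,X_m$ that are independent at $0$, and replace each $X_i$ in them by $X_i+s[X_1,X_i]$. Their determinant at $0$ is a nonzero polynomial in $s$. Hence, for $s=1/c$ with $c$ small, they form a frame on a ball $\Omega_0$ about $0$ on which $\zeta_0=1$. We fix such a $c$ with $\|a_i-1\|_{C^r}<\epsilon$.

On $\Omega_0$, let $\mathfrak l$ be the Lie algebra generated by $Y_2,\ldots,Y_m$ and all $ze_1$ with $z\in C^\infty(\Omega_0)$. Let
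\[
 \mathfrak m=\{V\mid zV\in\mathfrak l\text{ for all }z\in C^\infty(\Omega_0)\}.
\]
This is a $C^\infty(\Omega_0)$-module. It is an ideal of $\mathfrak l$, because $z[W,V]=[W,zV]-(W\cdot\nabla z)V$. It contains $X_1$ and
\[
 c^{-1}e^{-cx_1}[X_1,Y_i]=X_i+c^{-1}[X_1,X_i]\qquad(i\ge2).
\]
So it contains the above frame, and hence every smooth field on $\Omega_0$. The affine fields form a finite-dimensional space. There is therefore a \emph{finite} set $\mathcal Z\subset C^\infty(\Omega_0)$ such that the Lie algebra generated by $Y_2,\ldots,Y_m$ and $\{ze_1:z\in\mathcal Z\}$ contains all of them.

Let $(z_n)$ run periodically through the functions $1$ and $1\pm z$ with $z\in\mathcal Z$. For a small $d>0$, put
\[
 O=\{|x|<3d\},\qquad\Omega=\{|x|<3.5\,d\},\qquad\mathcal R=\M\setminus\{|x|\le4d\}.
\]
Let $\zeta_1$ be a cutoff equal to $1$ on $\Omega$ and to $0$ on $\mathcal R$. Define
\[
 a_1=1+\delta\,\zeta_1(x)\sum_{n\ge1}\xi_n^{-r-1}\cos(\xi_nx_1)z_n(x),\qquad Y_1=a_1X_1,
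\]
where $\delta>0$ is so small that $\|a_1-1\|_{C^r}<\epsilon$. From now on, $\G$ is the group of end maps of $Y_1,\ldots,Y_m$.

Conditions (W1) and (W2) hold on $\Omega$ with $X=Y_2$, $Y=Y_1$ and $Z_n=\delta z_ne_1$. Condition (W3) holds because $Z_n^1Z_n=\delta^2z_n^2e_1$ and $(1+z)^2-(1-z)^2=4z$. Let $k$ be given by Theorem \ref{thm:local}.

\medskip\noindent\textit{Step 2: moving one point.}
Let $v=Y_2(0)/|Y_2(0)|$, and let $\Theta_t\in\G$ be the flow of the smooth field $d\,Y_2/|Y_2(0)|$. For $|x|\le5d$ and $|t|\le9$,
\begin{equation}\label{eq:shift}
 \Theta_t(x)=x+tdv+O(d^2).
\end{equation}
We take $d$ so small that the error does not affect the inclusions used below.

The open set $\mathcal R$ is connected. On it, the $Y_i$ are smooth positive multiples of the $X_i$, so they are bracket generating. By Theorem \ref{thm:classical}(i), each point of $\mathcal R$ can be steered within $\mathcal R$ to $\Theta_5(0)$. Every other point is sent into $\mathcal R$ by $\Theta_9$. Consequently,
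\begin{equation}\label{eq:onepoint}
\begin{gathered}
 \text{for each $x\in\M$ there is $w\in\G$ with $w(x)=0$}\\
 \text{that is a smooth local diffeomorphism near $x$.}
\end{gathered}
\end{equation}

\medskip\noindent\textit{Step 3: moving two points.}
We claim that
\begin{equation}\label{eq:twopoint}
 \text{for each $x\ne0$ there is $w\in\G$ with $w(0)\in O$ and $w(x)\in O$.}
\end{equation}
Let $\G$ act diagonally on $\M\times\M$. As in the orbit theorem \cite{Sus73}, for $q=(p,x)$ let $T_q$ be the span of the vectors $(g^*Y_i(p),g^*Y_i(x))$ with $g\in\G$ and $1\le i\le m$. These spaces are invariant under $\G$.

Let $q\in O\times\mathcal R$. Take $g=e^{\tau X}$ and $i=1$, and integrate against $\mu(\tau)$, with $\rho=\xi_n^{1/2}$ and $z_n=1$. The result lies in the complexification of $T_q$. Its first component is given by \eqref{eq:filter}. Its second component is $O(\xi_n^{-l})$ for every $l$, by Lemma \ref{lem:filter} with $\eta=0$, because $Y_1$ is smooth near $x$. Multiplying by $\xi_n^{r+1}e^{-i\xi_np_1}$ and letting $n\to\infty$, we find that $(e_1,0)\in T_q$.

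By Theorem \ref{thm:local}, every matrix close to the identity equals $\nabla g(p)$ for some $g\in\G$ with $g(q)\in O\times\mathcal R$. Pulling back $(e_1,0)\in T_{g(q)}$ shows that $T_q$ contains $\R^N\times\{0\}$. The projection of $T_q$ to the second factor contains all iterated brackets of the $Y_i$ at $x$. This is seen by differentiating $g^*Y_i(x)$ when $g$ is a composition of short flows. Hence $T_q$ is the whole tangent space.

Choose a basis of $T_q$ among its spanning vectors, and compose the corresponding flows $g^{-1}\circ e^{tY_i}\circ g$. By the inverse function theorem, the orbit of $q$ contains a neighborhood of $q$. Since $O\times\mathcal R$ is connected, it lies in a single orbit. This orbit meets $O\times O$, because $\Theta_{-2.5}$ maps $(0,\Theta_5(0))$ into $O\times O$.

This proves \eqref{eq:twopoint} for $x\in\mathcal R$, and it is trivial for $x\in O$. If $3d\le|x|\le4d$, choose $t=\pm2.8$ with $t\,x\cdot v\ge0$. Since $3^2+2.8^2>4^2$, \eqref{eq:shift} shows that $\Theta_t$ maps $(0,x)$ into $O\times\mathcal R$. The claim follows.

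\medskip\noindent\textit{Step 4: an end map supported in $O$.}
Call a compact set $A\subset\M\setminus\{0\}$ \emph{removable} if there is a sequence $g_n\in\G$ such that $g_n\to\id$ uniformly, $g_n(0)\ne0$, and all $g_n$ are the identity on one neighborhood of $A$.

Every $x\ne0$ has a removable compact neighborhood. Indeed, take $w$ from \eqref{eq:twopoint}. Choose $\phi_n\in\Diff_0^k(O)$ that tend to $\id$ in $C^k$, move $w(0)$, and are the identity on a fixed neighborhood of $w(x)$. By Theorem \ref{thm:local}, they agree on $O$ with end maps $c_n\to\id$. Take $g_n=w^{-1}c_nw$.

Next, let $A$ and $A'$ be removable, with sequences $(g_n)$ and $(h_n)$. We show that $A\cup A'$ is removable. For large $n$, put $g=g_n$. Choose $n'\ge n$ so large that $h=h_{n'}$ satisfies $hg(0)\ne0$.

If $gh(0)\ne hg(0)$, put $h'=h$. Otherwise, the point $p=gh(0)=hg(0)$ differs from $0$. It also differs from $g(0)$ and $h(0)$, by injectivity. All these points lie in $O$. Theorem \ref{thm:local} gives $c\in\G$, within $1/n$ of the identity, that fixes $0$, $g(0)$ and $h(0)$ and moves $p$. Put $h'=chc^{-1}$. Then $gh'(0)=p$ and $h'g(0)=c(p)\ne p$.

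In both cases, the commutator $h'^{-1}g^{-1}h'g$ moves $0$, and it tends to $\id$ as $n\to\infty$. Near $A$, the map $g$ is the identity and $h'$ is close to it. Near $A'$, the roles are exchanged. Hence, for large $n$, the commutator is the identity on a fixed neighborhood of $A\cup A'$.

By compactness, $\M\setminus O$ is removable. In particular, there exists $h\in\G$ with $h=\id$ outside $O$ and $h(0)\ne0$.

\medskip\noindent\textit{Step 5: conclusion.}
Let $\mathcal N$ be the subgroup of $\G$ of maps equal to the identity outside $O$. If $\phi\in\Diff_0^k(O)$ agrees on $O$ with $g\in\G$, then conjugation by $\phi$ and by $g$ coincide on $\mathcal N$. Thus $\Diff_0^k(O)$ normalizes $\mathcal N$.

Choose a ball $O'\subset O$ about $0$ with $h(O')\cap O'=\emptyset$, and let $\phi,\psi\in\Diff_0^k(O')$. Then $\pi=(\phi h\phi^{-1})h^{-1}$ belongs to $\mathcal N$. The map $h\phi^{-1}h^{-1}$ is supported in $h(O')$, so it commutes with $\psi$. Therefore
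\[
 \phi\psi\phi^{-1}\psi^{-1}=\pi\,(\psi\pi^{-1}\psi^{-1})\in\mathcal N .
\]
By Theorem \ref{thm:classical}(ii), $\Diff_0^k(O')\subset\G$. Conjugating by the maps in \eqref{eq:onepoint}, we see that every $x\in\M$ has a neighborhood $U_x$ with $\Diff_0^k(U_x)\subset\G$. Theorem \ref{thm:classical}(iii) gives $\Diff_0^k(\M)\subset\G$, and Lemma \ref{lem:concat} provides continuous controls on $[0,T]$. \qed

\subsection{Proof of Theorem \ref{thm:resnet}}

Let $h\in\h_{\beta,\gamma}$ be given by Theorem \ref{thm:odenet}, with gain $\alpha$. The recursion is the scheme \eqref{eq:resnet} for $h$. Let $x(t)$ be the exact trajectory, and put $\varepsilon_l=|x(lT/L)-x^{(l)}|$. The function $h(x(t),t)$ is uniformly continuous in $(t,x(0))\in[0,T]\times D$. Hence
\[
 \varepsilon_{l+1}\le(1+C/L)\,\varepsilon_l+o(1/L)
\]
uniformly in $l$ and $x(0)$. Since $\varepsilon_0=0$, we obtain $\varepsilon_L\to0$ uniformly. The theorem follows because $S_h(T)=S_f(T)$ on $D$. \qed

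\appendix
\section{Proof of Lemma \ref{lem:filter}}\label{app}

Put $g(\tau)=\chi(\rho\tau)e^{i\eta\theta(\tau,x)}A(\tau,x)$ and $\hat g(\omega)=\int g(\tau)e^{-i\omega\tau}d\tau$. By Fourier inversion,
\[
 I_\eta=\frac1{2\pi}\int\varkappa(\omega/\xi)\,\hat g(\omega)\,d\omega,\qquad
 I_\eta-g(0)=\frac1{2\pi}\int\big(\varkappa(\omega/\xi)-1\big)\,\hat g(\omega)\,d\omega .
\]
If $\eta\ne\xi$, we use the first formula. Then $\eta\le\xi/8$ or $\eta\ge8\xi$, and only $\omega\in[\xi/2,4\xi]$ contributes. If $\eta=\xi$, we use the second formula, and only $\omega\notin[3\xi/4,3\xi]$ contributes.

Put $\Lambda=|\eta|+|\omega|$. In both cases, the relevant $\omega$ satisfy
\[
 |\eta\,\partial_\tau\theta-\omega|\ge c\Lambda,\qquad\Lambda\ge\xi/2\ge\rho^2/2,
\]
with an absolute constant $c>0$. Each $x$-derivative of $\hat g$ contributes at most a factor $C\Lambda$. Each integration by parts in $\tau$, against the phase $\eta\theta-\omega\tau$, gains a factor $C\rho/\Lambda\le C\Lambda^{-1/2}$. Thus, for all $j$ and $p$,
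\[
 |\nabla_x^j\hat g(\omega)|\le C\Lambda^{j-p/2},
\]
with $C$ independent of $\eta$. For large $p$, integration in $\omega$ gives the bound $C\xi^{j+1-p/2}$. Taking $p\ge4l+4$ proves the lemma. \qed

\begin{thebibliography}{99}
\bibitem{AC09} A.~Agrachev and M.~Caponigro, Controllability on the group of diffeomorphisms, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 26 (2009), 2503--2509.
\bibitem{AK26} A.~Agrachev and B.~Kazandjian, Approximate controllability on the group of volume-preserving diffeomorphisms, arXiv:2601.16939.
\bibitem{AS04} A.~Agrachev and Yu.~Sachkov, \emph{Control Theory from the Geometric Viewpoint}, Springer, 2004.
\bibitem{AS22} A.~Agrachev and A.~Sarychev, Control on the manifolds of mappings with a view to the deep learning, \emph{J. Dyn. Control Syst.} 28 (2022), 989--1008.
\bibitem{AT17} S.~Arguill\`ere and E.~Tr\'elat, Sub-Riemannian structures on groups of diffeomorphisms, \emph{J. Inst. Math. Jussieu} 16 (2017), 745--785.
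\bibitem{BMS82} J.~M.~Ball, J.~E.~Marsden and M.~Slemrod, Controllability for distributed bilinear systems, \emph{SIAM J. Control Optim.} 20 (1982), 575--597.
\bibitem{Ban97} A.~Banyaga, \emph{The Structure of Classical Diffeomorphism Groups}, Kluwer, 1997.
\bibitem{BP26} K.~Beauchard and E.~Pozzoli, Small-time controllability of affine systems and quadratic Lie brackets, arXiv:2611.02293.
\bibitem{CT26} Y.~Cai and X.-C.~Tai, Universal approximation by neural flows with separation structure, arXiv:2612.39034.
\bibitem{CRBD18} R.~T.~Q.~Chen, Y.~Rubanova, J.~Bettencourt and D.~Duvenaud, Neural ordinary differential equations, \emph{NeurIPS}, 2018.
\bibitem{CLLS26} J.~Cheng, Q.~Li, T.~Lin and Z.~Shen, Deep learning and the rate of approximation by flows, arXiv:2603.15363.
\bibitem{CLT20} C.~Cuchiero, M.~Larsson and J.~Teichmann, Deep neural networks, generic universal interpolation, and controlled ODEs, \emph{SIAM J. Math. Data Sci.} 2 (2020), 901--919.
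\bibitem{Eps70} D.~B.~A.~Epstein, The simplicity of certain groups of homeomorphisms, \emph{Compositio Math.} 22 (1970), 165--173.
\bibitem{Gug26} M.~Gugat, Exact ensemble controllability for neural differential equations via neural interpolation, arXiv:2607.21112.
\bibitem{HZRS16} K.~He, X.~Zhang, S.~Ren and J.~Sun, Deep residual learning for image recognition, \emph{CVPR}, 2016.
\bibitem{Joh10} J.~Johnsen, Simple proofs of nowhere-differentiability for Weierstrass's function and cases of slow growth, \emph{J. Fourier Anal. Appl.} 16 (2010), 17--33.
\bibitem{KMM24} M.~Kimura, K.~Matsui and Y.~Mizuno, Universal approximation property of ODENet and ResNet with a single activation function, arXiv preprint, October 2024.
\bibitem{LLS23} Q.~Li, T.~Lin and Z.~Shen, Deep learning via dynamical systems: an approximation perspective, \emph{J. Eur. Math. Soc.} 25 (2023), 1671--1709.
\bibitem{LLZ26} Q.~Liu, Q.~L\"u and E.~Zuazua, Autonomous flows: exact finite interpolation and uniform approximation obstructions, arXiv:2609.14002.
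\bibitem{Liu97} W.~Liu, An approximation algorithm for nonholonomic systems, \emph{SIAM J. Control Optim.} 35 (1997), 1328--1365.
\bibitem{Lob72} C.~Lobry, Une propri\'et\'e g\'en\'erique des couples de champs de vecteurs, \emph{Czechoslovak Math. J.} 22 (1972), 230--237.
\bibitem{Mat74} J.~N.~Mather, Commutators of diffeomorphisms, \emph{Comment. Math. Helv.} 49 (1974), 512--528.
\bibitem{Mos61} J.~Moser, A new technique for the construction of solutions of nonlinear differential equations, \emph{Proc. Natl. Acad. Sci. USA} 47 (1961), 1824--1831.
\bibitem{Mos65} J.~Moser, On the volume elements on a manifold, \emph{Trans. Amer. Math. Soc.} 120 (1965), 286--294.
\bibitem{RBZ23} D.~Ruiz-Balet and E.~Zuazua, Neural ODE control for classification, approximation, and transport, \emph{SIAM Rev.} 65 (2023), 735--773.
\bibitem{Sus73} H.~J.~Sussmann, Orbits of families of vector fields and integrability of distributions, \emph{Trans. Amer. Math. Soc.} 180 (1973), 171--188.
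\bibitem{Suz90} M.~Suzuki, Fractal decomposition of exponential operators with applications to many-body theories and Monte Carlo simulations, \emph{Phys. Lett. A} 146 (1990), 319--323.
\bibitem{Yos90} H.~Yoshida, Construction of higher order symplectic integrators, \emph{Phys. Lett. A} 150 (1990), 262--268.
\end{thebibliography}

\end{document}
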